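\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\vol}{\operatorname{vol}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Generalization and Regularization in Wasserstein Distributionally
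Robust Optimization: Elementary Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu, Li and Mao showed that, under affine decision rules, the worst-case risk
over a type-$p$ Wasserstein ball of radius about $N^{-1/(2p)}$ bounds the
out-of-sample risk for every decision criterion. Their proof imports a
concentration theorem for the max-sliced Wasserstein distance, which rests on
uniform and self-normalized deviation inequalities for half-spaces. We give a
short proof that uses no Vapnik--Chervonenkis theory, covering numbers or
chaining. The idea is to test against cosines in place of half-spaces. A cosine
is exactly an average over nearby frequencies, so a supremum over decisions can
be bounded by an integral. The theorem is recovered for every norm and every
finite order $p$, with its explicit constant. In fact the radius we obtain is
smaller and has no logarithmic factor in $N$. We also derive the same authors'
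characterizations of exact regularization for expected losses from a single
pointwise inequality.

\medskip
\noindent\textbf{Key-words}: distributionally robust optimization, max-sliced
Wasserstein distance, generalization bounds, Fourier series, regularization
\end{abstract}

\section{Introduction}

Classification, regression and risk minimization with affine decision rules
share the distributionally robust formulation
\begin{equation}\label{eq-dro}
\inf_{\bb\in\mathcal D}\ \sup_{F\in\overline{\B}_p(F_0,\epsilon)}
\rho^F(Y\cdot\bb^\top\bX).
\end{equation}
Here $(Y,\bX)$ takes values in $\{-1,1\}\times\R^n$, the set
$\mathcal D\subseteq\R^n$ contains the admissible decisions, $\rho$ is a
criterion that depends only on the law of its argument, and
$\overline{\B}_p(F_0,\epsilon)$ is a type-$p$ Wasserstein ball. When $F_0$ is
the empirical law of $N$ observations, one wants a small radius for which the
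inner supremum dominates the true risk of all decisions at once.

The main theorem of \citet[Theorem 1]{WLM22} gives such a radius for an
arbitrary $\rho$, assuming only a moment of order $s>2p$.\footnote{Theorem
numbers refer to the revised version of that paper, in which Theorem 1 is
derived through the max-sliced distance.} A projection argument reduces it to
showing that all one-dimensional projections of the sample are close to their
population counterparts. This statement carries the whole probabilistic
difficulty, and it is quoted there from \citet[Theorem 3]{ORVW22}.

We prove the theorem in full, including that statement. Parseval's identity
bounds a one-dimensional $W_1$ distance by the sampling errors of cosines. An
averaging identity controls each cosine uniformly over the decision. A coupling
along dyadic shells then passes from bounded data and $p=1$ to the general
case. The only probabilistic inequalities used, besides those of Jensen and
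Markov, are symmetrization, the even-moment Khintchine inequality and the
bounded differences inequality.

\subsection*{Related Work}

\emph{On generalization bounds}.
The closest work is \citet{ORVW22}, together with its continuation by
\citet{HRW24}. Both compare projected distribution functions uniformly over
half-spaces. This calls for Vapnik--Chervonenkis theory, including a
self-normalized ratio inequality, and under a moment assumption it leaves a
logarithmic factor. The same factor appears in the recent guarantee of
\citet{ZMW26} for quantile regression. For the Euclidean norm, \citet{B24}
proves bounds with no logarithm and no dependence on $n$ when $p=1$ or the data
are bounded. In those cases his dependence on $n$ is better than ours. His proof
uses Dudley's entropy integral and Talagrand's majorizing measure theorem.
\citet{MJV26} treat heavy tails for $p=1$ by bracketing entropy, at a slower
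rate.

Several of our ingredients are known. The projection argument is that of
\citet{MWW22} and \citet{WLM22}. The Parseval bound on $W_1$ is a form of
\citet[Lemma 1]{BL21}. Dyadic shells are the usual way to handle unbounded
support, as in \citet{FG15}. Replacing a supremum by local averages is the
principle of the PAC-Bayesian method \citep{AC11,O13}, and estimating a supremum
by a moment of order proportional to the dimension is also familiar
\citep{Bar02}. What we add is the observation that, for cosines, the averaging
can be made exact in any norm (Lemma \ref{lm-cos}), and that this is enough to
prove the theorem.

\emph{On exact regularization}.
Theorems 3 and 4 of \citet{WLM22} list the convex losses for which
\eqref{eq-dro} equals a norm-regularized problem. Their proofs of necessity work
at a fixed radius, and for Theorem 4 they go through auxiliary moment problems
and the concave order. We let the radius tend to zero. The estimate then needed
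is an elementary case of the sensitivity formula of \citet{BDOW21}; see also
\citet{GCK24}. For sufficiency we use essentially the perturbations of
\citet{WLM22}.

\subsection*{Recap of Contributions}
\begin{enumerate}
\item We prove Theorem 1 of \citet{WLM22} at full strength, without quoting any
rate of convergence for empirical measures or any complexity bound for a class
of functions.
\item The proof removes the factor $(\log(2N+1))^{p/s}$ from the $p$th power of
the radius and lowers the constant.
\item We give one short argument for both regularization theorems for expected
losses.
\end{enumerate}

\section{Wasserstein Distributionally Robust Optimization Model}\label{sec-model}

Fix a norm $\|\cdot\|$ on $\R^n$, with dual norm $\|\cdot\|_*$ and dual unit
ball $K=\{\bb:\|\bb\|_*\le1\}$. On $\R$ we use the absolute value. For
$p\in[1,\infty]$, let $\M_p$ denote the laws with a finite $p$th moment (with
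bounded support if $p=\infty$). The distance $W_p(P,Q)$ is the infimum of the
$L^p$ norm of $\|\bZ-\bZ'\|$ over all couplings $\bZ\sim P$, $\bZ'\sim Q$. The
closed $W_p$-ball in $\M_p$ is written $\B_p(P,\epsilon)$.

On $\Xi=\{-1,1\}\times\R^n$, moving $(y,\mathbf x)$ to $(y',\mathbf x')$ costs
$\|\mathbf x-\mathbf x'\|$ if $y=y'$ and $\infty$ otherwise. The resulting
type-$p$ ball is the set $\overline{\B}_p(F_0,\epsilon)$ in \eqref{eq-dro}. If
$Y=1$ under $F_0$, it is just an ordinary ball $\B_p$ on $\R^n$.

For a law $P$ on $\R^n$, write $Pg=\int g\dd P$, and let $P_{\bb}$ be the law of
$\bb^\top\bZ$ when $\bZ\sim P$. The max-sliced distance is
\[
W_p^{\rm ms}(P,Q)=\sup_{\bb\in K}W_p(P_{\bb},Q_{\bb}).
\]

\section{Generalization Bounds}\label{sec-gen}

Let $\widehat F_N$ be the empirical law of $N$ independent draws from a law
$F^*$ on $\Xi$. We start from the known projection property of the ball, which
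is reproved in Appendix \ref{app-gen}.

\begin{proposition}[\citealp{MWW22,WLM22}]\label{prop-proj}
Let $p\in[1,\infty]$, $\epsilon\ge0$, $\bb\in\R^n$ and $F_0\in\M_p(\Xi)$, and let
$H_0$ be the law of $Y\cdot\bb^\top\bX$ under $F_0$. As $F$ ranges over
$\overline{\B}_p(F_0,\epsilon)$, the law of $Y\cdot\bb^\top\bX$ ranges exactly
over $\B_p(H_0,\epsilon\|\bb\|_*)$.
\end{proposition}

Suppose that $\Gamma:=\E^{F^*}[\|\bX\|^s]<\infty$ for some $s>2p$. The radius
$\epsilon_{p,N}(\eta)$ of \citet{WLM22} is defined by
\begin{multline}\label{eq-old}
\epsilon_{p,N}(\eta)^p=\frac{2^pp\,(\log(2N+1))^{p/s}}{\sqrt N}
\Bigg(180\sqrt{n+2}+\sqrt{2\log\frac3\eta}\\
+\sqrt{\frac{3\Gamma}{\eta}}\,\frac{8}{s/2-p}
\sqrt{\log\frac{24}{\eta}+2(n+2)}\Bigg).
\end{multline}
Our proof leads to the radius $r_{p,N}(\eta)$ defined by
\begin{equation}\label{eq-new}
r_{p,N}(\eta)^p=\frac{2^p}{\sqrt N}\left(20\sqrt n+\sqrt{2\log\frac3\eta}
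+20\sqrt{\frac{3n\Gamma}{2\eta\,(2^{s/p-2}-1)}}\right).
\end{equation}

\begin{theorem}\label{th-main}
Let $p\in[1,\infty)$, $\eta\in(0,1)$ and $\mathcal D\subseteq\R^n$, and assume
$\Gamma=\E^{F^*}[\|\bX\|^s]<\infty$ for some $s>2p$. There is an event of
probability at least $1-\eta$ on which, for every criterion $\rho$ and every
$\epsilon\ge r_{p,N}(\eta)$,
\begin{equation}\label{eq-gen}
\rho^{F^*}(Y\cdot\bb^\top\bX)\le
\sup_{F\in\overline{\B}_p(\widehat F_N,\epsilon)}\rho^F(Y\cdot\bb^\top\bX),
\qquad\forall\bb\in\mathcal D.
\end{equation}
Moreover $r_{p,N}(\eta)\le\epsilon_{p,N}(\eta)$, so one may take
$\epsilon=\epsilon_{p,N}(\eta)$.
\end{theorem}

The mechanism is as follows. Let $P$ be the law of $Y\bX$ and $\hP$ its
empirical version. By Proposition \ref{prop-proj}, it is enough to bound
$W_p^{\rm ms}(\hP,P)$. For data in the unit ball, Parseval's identity bounds the
square of $W_1^{\rm ms}(\hP,P)$ by a series with weights $k^{-2}$. Its $k$th term
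is the largest squared sampling error of a cosine with frequency $\bg\in kK$.
That error is an average, over $\bg+K$, of one fixed random function. All these
translates lie in $(k+1)K$, whose volume is $(k+1)^n$ times that of $K$. If we
work with moments of order $4n$, uniformity in $\bg$ therefore costs only a
factor of order $n\sqrt{k+1}$, and the series still converges.

The improvement carries over to Theorem 2 of \citet{WLM22}, where the radius
does not depend on $p$.

\begin{corollary}\label{cor-order}
Assume $\Gamma<\infty$ for some $s>2$. Let $\rho$ be defined on $L^1$ of an
atomless probability space, and suppose that for some $\lambda\ge1$,
\[
\sup_{|V|\le\lambda\epsilon}\rho(Z+V)\ge\sup_{\E|V|\le\epsilon}\rho(Z+V),
\qquad\forall Z\in L^1,\ \epsilon\ge0.
\]
Then, with probability at least $1-\eta$, \eqref{eq-gen} holds for all
$p\in[1,\infty]$ and $\epsilon\ge\lambda r_{1,N}(\eta)$.
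\end{corollary}

\section{A Regularization Perspective}\label{sec-reg}

The second theme of \citet{WLM22} is when the worst-case risk equals the nominal
risk plus a multiple of $\epsilon\|\bb\|_*$. The next two statements are their
Theorems 3 and 4. In both, $C>0$ is a constant.

\begin{theorem}\label{th-reg1}
Let $p\in(1,\infty]$, and let $\ell:\R\to\R$ be convex with
$\E|\ell(Z)|<\infty$ for all $Z\in L^p$. The following are equivalent.
\begin{itemize}
\item[(i)] For all $G_0\in\M_p(\R^n)$, $\epsilon\ge0$ and
$\mathcal D\subseteq\R^n$,
\[
\inf_{\bb\in\mathcal D}\sup_{F\in\B_p(G_0,\epsilon)}\E^F[\ell(\bb^\top\bZ)]
=\inf_{\bb\in\mathcal D}
\left\{\E^{G_0}[\ell(\bb^\top\bZ)]+C\epsilon\|\bb\|_*\right\}.
\]
\item[(ii)] $\ell(x)/C$ is $x+b$, $-x+b$ or $|x-b|+c$, with $b,c\in\R$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th-reg2}
Let $p\in(1,\infty)$, and let $\ell:\R\to\R_+$ be convex and Lipschitz. The
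following are equivalent.
\begin{itemize}
\item[(i)] For all $G_0\in\M_p(\R^n)$, $\epsilon\ge0$ and
$\mathcal D\subseteq\R^n$,
\[
\inf_{\bb\in\mathcal D}\sup_{F\in\B_p(G_0,\epsilon)}\E^F[\ell^p(\bb^\top\bZ)]
=\inf_{\bb\in\mathcal D}
\left(\big(\E^{G_0}[\ell^p(\bb^\top\bZ)]\big)^{1/p}+C\epsilon\|\bb\|_*\right)^p.
\]
\item[(ii)] $\ell(x)/C$ is $(x-b)_+$, $(x-b)_-$, $(|x-b|-c)_+$ with $c\ge0$, or
$|x-b|+c$ with $c>0$, where $b\in\R$.
\end{itemize}
\end{theorem}

The two lists have a common explanation. For $p>1$, a small ball around a point
mass at $x$ detects only the slope of the loss at $x$. A penalty that does not
depend on the centre thus forces $|\ell'(x)|=C$, except where $\ell$ vanishes in
Theorem \ref{th-reg2}. Convexity does the rest.

\section{Conclusion}

The generalization bound for Wasserstein DRO with affine rules needs no
combinatorial or entropy estimate. The dimension enters through one volume
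ratio, and the order $p$ and the tails enter through one coupling. The limits of
exact regularization for expected losses are already visible at a point mass and
a vanishing radius. The extensions in \citet{WLM22} to other risk functionals
and to non-affine rules are not revisited here.

\appendix

\section{Proofs of Section \ref{sec-gen}}\label{app-gen}

We use the following textbook facts. Below, $\hP$ is the empirical law of
independent $\bZ_1,\dots,\bZ_N\sim P$, and $\sigma_1,\dots,\sigma_N$ are
independent uniform signs, independent of the sample.

\begin{itemize}
\item[(F1)] On $\R$, the infimum defining $W_p$ is attained, and
$W_1(H,H')=\int|H(t)-H'(t)|\dd t$ in terms of distribution functions
\citep[Section 2]{BL19}. Any coupling of Borel images of two laws lifts to a
coupling of the laws themselves, by sampling from the conditional distributions.

\item[(F2)] Symmetrization \citep[Lemma 2.3.1]{VW96}: for a family of bounded
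functions $g$,
\[
\E\sup_g\big((\hP-P)g\big)^2
\le\frac4{N^2}\,\E\sup_g\Big(\sum_i\sigma_ig(\bZ_i)\Big)^2.
\]

\item[(F3)] For real $a_i$ and an integer $r\ge1$,
$\E(\sum_i\sigma_ia_i)^{2r}\le(r\sum_ia_i^2)^r$. Indeed, on expanding the power,
no term decreases if the signs are replaced by standard normal variables, and
$1\cdot3\cdots(2r-1)\le r^r$ by the arithmetic--geometric mean inequality.

\item[(F4)] Bounded differences \citep{M89}: if changing one $\bZ_i$ changes
$T=T(\bZ_1,\dots,\bZ_N)$ by at most $c$, then
$\p(T>\E T+c\sqrt{Nt/2})\le e^{-t}$ for $t>0$.
\end{itemize}
Every random supremum in Steps 1--3 is that of a continuous function of $\bb$ or
$\bg$ over a compact set, and so is measurable.

\begin{proof}[Proof of Proposition \ref{prop-proj}]
A coupling of $(Y,\bX)\sim F$ and $(Y_0,\bX_0)\sim F_0$ with finite cost has
$Y=Y_0$. Hence
$|Y\bb^\top\bX-Y_0\bb^\top\bX_0|\le\|\bb\|_*\|\bX-\bX_0\|$, which gives one
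inclusion. For the other, we may assume $\bb\ne\mathbf 0$. Choose $\bv$ with
$\bb^\top\bv=1$ and $\|\bv\|=1/\|\bb\|_*$. Given
$H\in\B_p(H_0,\epsilon\|\bb\|_*)$, (F1) provides $(Y_0,\bX_0)\sim F_0$ and $V$
with $Y_0\bb^\top\bX_0+V\sim H$ and $\|V\|_{L^p}\le\epsilon\|\bb\|_*$. The law
of $(Y,\bX)=(Y_0,\bX_0+Y_0V\bv)$ lies in $\overline{\B}_p(F_0,\epsilon)$, and
$Y\bb^\top\bX\sim H$.
\end{proof}

\noindent\textbf{Step 1: Bounded data and $p=1$.}
The first lemma is the only place where uniformity over decisions has to be
established. The factor $P(\bZ\ne\mathbf 0)$ will make the contributions of the
shells summable.

\begin{lemma}\label{lm-cos}
If $\|\bZ\|\le1$ under $P$, then for all $\theta\in\R$ and $k\ge1$,
\[
\E\sup_{\bg\in kK}\big((\hP-P)\cos(\theta+\bg^\top\bz)\big)^2
\le\frac{72\,n\sqrt{k+1}}{N}\,P(\bZ\ne\mathbf 0).
\]
\end{lemma}

\begin{proof}
Let $\bU$ be uniform on $K$. For $\|\bz\|\le1$, set
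\[
\phi(\bz)=\E_{\bU}\cos(\bU^\top\bz),\qquad
h_{\bg}(\bz)=\frac{\cos(\theta+\bg^\top\bz)}{\phi(\bz)}-\cos\theta .
\]
Since $\phi\ge\cos1>1/2$ and $\phi(\mathbf 0)=1$, we have
$|h_{\bg}(\bz)|\le3\cdot\id_{\{\bz\ne\mathbf 0\}}$ for every $\bg\in\R^n$. By
the symmetry of $K$, $\E_{\bU}\sin(\bU^\top\bz)=0$. The addition formula for the
cosine thus gives the exact identity
\begin{equation}\label{eq-average}
\cos(\theta+\bg^\top\bz)-\cos\theta=\E_{\bU}\,h_{\bg+\bU}(\bz).
\end{equation}
Put $S(\bg)=\sum_i\sigma_ih_{\bg}(\bZ_i)$ and
$M=\sup_{\bg\in kK}|\E_{\bU}S(\bg+\bU)|$. As $\hP-P$ annihilates constants,
\eqref{eq-average} and (F2) bound the expectation in the lemma by
$4\E[M^2]/N^2$.

For $\bg\in kK$ we have $\bg+K\subseteq(k+1)K$. By Jensen's inequality,
\[
M^{4n}\le\frac1{\vol K}\int_{(k+1)K}S(\bg)^{4n}\dd\bg ,
\]
and no supremum is left. Let $m$ be the number of nonzero $\bZ_i$. Conditionally
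on the sample, (F3) with $r=2n$ gives $\E_\sigma S(\bg)^{4n}\le(18nm)^{2n}$.
Therefore
\[
\E_\sigma M^2\le\big(\E_\sigma M^{4n}\big)^{1/(2n)}
\le\big((k+1)^n(18nm)^{2n}\big)^{1/(2n)}=18\,nm\sqrt{k+1}.
\]
The claim follows because $\E m=NP(\bZ\ne\mathbf 0)$.
\end{proof}

\begin{lemma}\label{lm-bounded}
If $\|\bZ\|\le R$ under $P$, then
$\big\|W_1^{\rm ms}(\hP,P)\big\|_{L^2}\le20R\sqrt{nP(\bZ\ne\mathbf 0)/N}$.
\end{lemma}

\begin{proof}
By scaling, take $R=1$. For $\bb\in K$, the function
$D(t)=(\hP-P)\id_{\{\bb^\top\bz\le t\}}$ vanishes outside $[-1,1]$. The
functions $\sqrt{2/\pi}\,\sin(k\pi/2+kt)$, $k=1,2,\dots$, form an orthonormal
basis of $L^2[-\pi/2,\pi/2]$, and by Fubini's theorem
\[
\int_{-\pi/2}^{\pi/2}D(t)\sin(k\pi/2+kt)\dd t
=\frac1k\,(\hP-P)\cos(k\pi/2+k\bb^\top\bz).
\]
By (F1), the Cauchy--Schwarz inequality and Parseval's identity,
\[
W_1(\hP_{\bb},P_{\bb})^2\le2\int D(t)^2\dd t
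=\frac4\pi\sum_{k\ge1}\frac1{k^2}
\big((\hP-P)\cos(k\pi/2+k\bb^\top\bz)\big)^2 .
\]
Take the supremum over $\bb\in K$ term by term and apply Lemma \ref{lm-cos}.
The resulting constant is at most $(4/\pi)\cdot72\cdot3\sqrt2<400$, since
$\sum_k k^{-2}\sqrt{k+1}\le\sqrt2\sum_kk^{-3/2}\le3\sqrt2$.
\end{proof}

\noindent\textbf{Step 2: Reduction to Step 1.}
Let $A_0,A_1,\dots$ be a Borel partition of $\R^n$ with $\|\bz\|\le R_j$ on
$A_j$. Write $P^j$ for the law of $\bZ\id_{A_j}(\bZ)$ when $\bZ\sim P$.

\begin{lemma}\label{lm-shell}
For $p\in[1,\infty)$ and $P,Q\in\M_p(\R^n)$,
\[
W_p^{\rm ms}(P,Q)^p\le\sum_{j\ge0}(2R_j)^{p-1}\,W_1^{\rm ms}(P^j,Q^j).
\]
\end{lemma}

\begin{proof}
Fix $\bb\in K$, and let $f(\bz)=\bb^\top\bz$ and $f_j=f\id_{A_j}$. By (F1),
there are couplings $\pi_j$ of $P$ and $Q$ with
$\int|f_j(\bz)-f_j(\bz')|\dd\pi_j=W_1(P^j_{\bb},Q^j_{\bb})$.

Build a new coupling by keeping, for each $j$, the part of $\pi_j$ on
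$A_j\times A_j$. The unused mass of $P$ in $A_j$ is the first marginal of
$\pi_j$ restricted to $A_j\times A_j^c$. That of $Q$ is the second marginal of
$\pi_j$ restricted to $A_j^c\times A_j$. The total unused masses are equal, and
we couple them arbitrarily. Using $|a-b|^p\le2^{p-1}(|a|^p+|b|^p)$ on that part,
we get
\begin{multline*}
W_p(P_{\bb},Q_{\bb})^p\le\sum_j\bigg(
\int_{A_j\times A_j}|f(\bz)-f(\bz')|^p\dd\pi_j\\
+\int_{A_j\times A_j^c}2^{p-1}|f(\bz)|^p\dd\pi_j
+\int_{A_j^c\times A_j}2^{p-1}|f(\bz')|^p\dd\pi_j\bigg).
\end{multline*}
The three domains are disjoint. Since $|f|\le R_j$ on $A_j$, each integrand is
at most $(2R_j)^{p-1}|f_j(\bz)-f_j(\bz')|$ on its domain. Taking the supremum
over $\bb$ finishes the proof.
\end{proof}

\noindent\textbf{Step 3: Summing over the shells.}

\begin{proof}[Proof of Theorem \ref{th-main}]
Let $P$ and $\hP$ be the laws of $\bZ=Y\bX$ under $F^*$ and $\widehat F_N$. Take
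\[
A_0=\{\|\bz\|^p\le2\},\qquad A_j=\{2^j<\|\bz\|^p\le2^{j+1}\}\quad(j\ge1),
\qquad R_j^p=2^{j+1},
\]
and put $T_j=(2R_j)^{p-1}W_1^{\rm ms}(\hP^j,P^j)$. Note that $\hP^j$ is the
empirical law of $N$ independent draws from $P^j$. Lemmas \ref{lm-shell} and
\ref{lm-bounded} give
\[
W_p^{\rm ms}(\hP,P)^p\le\sum_{j\ge0}T_j,\qquad
\|T_j\|_{L^2}\le20\cdot2^{p+j}\sqrt{nP(A_j)/N}.
\]
Changing one observation moves mass $1/N$ of $\hP^0$ by at most $2R_0$, so it
changes $T_0$ by at most $(2R_0)^p/N=2^{p+1}/N$. By (F4), with probability at
least $1-\eta/3$,
\begin{equation}\label{eq-inner}
T_0\le\frac{2^p}{\sqrt N}\left(20\sqrt n+\sqrt{2\log(3/\eta)}\right).
\end{equation}
For the other shells, the Cauchy--Schwarz inequality yields
\[
\Big(\sum_{j\ge1}2^j\sqrt{P(A_j)}\Big)^2
\le\sum_{j\ge1}2^{js/p}P(A_j)\ \sum_{j\ge1}2^{-j(s/p-2)}
\le\frac{\Gamma}{2^{s/p-2}-1}.
\]
By Markov's inequality for $(\sum_{j\ge1}T_j)^2$, with probability at least
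$1-2\eta/3$,
\begin{equation}\label{eq-outer}
\sum_{j\ge1}T_j\le\sqrt{\frac3{2\eta}}\sum_{j\ge1}\|T_j\|_{L^2}
\le\frac{2^p}{\sqrt N}\cdot20\sqrt{\frac{3n\Gamma}{2\eta\,(2^{s/p-2}-1)}}.
\end{equation}
Adding \eqref{eq-inner} and \eqref{eq-outer}, we have
$W_p^{\rm ms}(\hP,P)\le r_{p,N}(\eta)$ with probability at least $1-\eta$. On
this event, $P_{\bb}\in\B_p(\hP_{\bb},\epsilon\|\bb\|_*)$ for all $\bb\in\R^n$
and $\epsilon\ge r_{p,N}(\eta)$. By Proposition \ref{prop-proj}, for each $\bb$
some $F\in\overline{\B}_p(\widehat F_N,\epsilon)$ gives $Y\cdot\bb^\top\bX$ the
same law as $F^*$ does. This proves \eqref{eq-gen}.

It remains to compare the radii. For $u\ge0$ we have
$e^u-1\ge u+u^2/2+u^3/6\ge u^2$. With $u=(s/p-2)\log2$, this bounds the third
term in the parentheses of \eqref{eq-new} by
\[
p\,\sqrt{\frac{3\Gamma}{\eta}}\ \frac{5/\log2}{s/2-p}\,\sqrt{2n}.
\]
Since $5/\log2<8$, $p\ge1$ and $\log(2N+1)>1$, the expression \eqref{eq-new} is
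at most \eqref{eq-old} term by term.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-order}]
We argue as in \citet{WLM22}. Let $Z\sim\hP_{\bb}$. Since $Z$ takes finitely
many values and the space is atomless, every coupling with $Z$ can be realized
on that space. By Proposition \ref{prop-proj}, the right-hand side of
\eqref{eq-gen} is then $\sup\{\rho(Z+V):\|V\|_{L^p}\le\epsilon\|\bb\|_*\}$. This
is smallest for $p=\infty$. By hypothesis, it is then at least its value for
order $1$ and radius $\epsilon/\lambda$. Now apply Theorem \ref{th-main} with
$p=1$.
\end{proof}

\section{Proofs of Section \ref{sec-reg}}\label{app-reg}

\begin{lemma}\label{lm-slope}
Let $r\in(1,\infty)$. Let $g:\R\to\R$ be continuous, differentiable at $x$, and
such that $|g(y)|/(1+|y|^r)$ is bounded. Then, as $\epsilon\downarrow0$,
\[
\sup_{\|V\|_{L^r}\le\epsilon}\E[g(x+V)]\le g(x)+|g'(x)|\,\epsilon+o(\epsilon).
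\]
\end{lemma}

\begin{proof}
For each $\delta>0$ there is $L\in[0,\infty)$ such that
\[
g(x+v)\le g(x)+(|g'(x)|+\delta)|v|+L|v|^r,\qquad v\in\R.
\]
This holds for small $|v|$ by differentiability, and for the remaining $v$ by
the growth condition. Hence the supremum is at most
$g(x)+(|g'(x)|+\delta)\epsilon+L\epsilon^r$, and $\delta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorems \ref{th-reg1} and \ref{th-reg2}]
Replacing $\ell$ by $\ell/C$, assume $C=1$. Let $\Phi(Z)=\E[\ell(Z)]$ for
Theorem \ref{th-reg1}, and $\Phi(Z)=\|\ell(Z)\|_{L^p}$ for Theorem
\ref{th-reg2}. In either case (i) is equivalent to
\begin{equation}\label{eq-scalar}
\sup_{\|V\|_{L^p}\le\epsilon}\Phi(Z+V)=\Phi(Z)+\epsilon,
\qquad\forall Z\in L^p,\ \epsilon\ge0,
\end{equation}
where the supremum is over joint laws of $(Z,V)$ with the law of $Z$ fixed.
Indeed, by Proposition \ref{prop-proj} with $Y=1$, \eqref{eq-scalar} gives the
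identity in (i) for each $\bb$ separately. Conversely, apply (i) to
$\mathcal D=\{\bb\}$ with $\|\bb\|_*=1$ and to the law $G_0$ of $Z\bv$, where
$\bb^\top\bv=1$.

\smallskip
\underline{(i) $\Rightarrow$ (ii)}:
Taking $Z=x$ and $V=\pm\epsilon$ in \eqref{eq-scalar} shows that $\ell$ is
$1$-Lipschitz. Let $x$ be a point where $\ell$ is differentiable, and compare
\eqref{eq-scalar} at $Z=x$ with Lemma \ref{lm-slope}.

For Theorem \ref{th-reg1}, take $g=\ell$ and $r=\min\{p,2\}$, noting that
$\|V\|_{L^r}\le\|V\|_{L^p}$. We obtain $1\le|\ell'(x)|$. The nondecreasing
function $\ell'$ therefore takes only the values $\pm1$, which is (ii).

For Theorem \ref{th-reg2}, take $g=\ell^p$ and $r=p$. We obtain
\[
(\ell(x)+\epsilon)^p\le\ell(x)^p+p\,\ell(x)^{p-1}|\ell'(x)|\,\epsilon
+o(\epsilon),
\]
so $|\ell'(x)|=1$ whenever $\ell(x)>0$. The set $I=\{\ell=0\}$ is closed and
convex, and $I\ne\R$ by \eqref{eq-scalar}. If $I$ is nonempty, then $\ell$ is the
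distance to $I$, which gives the first three forms. If $I$ is empty, then $\ell$
is a positive function from the list in Theorem \ref{th-reg1}, which gives the
fourth.

\smallskip
\underline{(ii) $\Rightarrow$ (i)}:
All the listed losses are $1$-Lipschitz, which gives ``$\le$'' in
\eqref{eq-scalar}. Each also has a measurable sign $\tau(x)\in\{-1,1\}$ with
\[
\ell(x+t\tau(x))=\ell(x)+t,\qquad t\ge0,
\]
at every $x$ in Theorem \ref{th-reg1}, and wherever $\ell(x)>0$ in Theorem
\ref{th-reg2}. For Theorem \ref{th-reg1}, equality is attained by
$V=\epsilon\tau(Z)$. For Theorem \ref{th-reg2} with $\Phi(Z)>0$, it is attained
by $V=\epsilon\tau(Z)\ell(Z)/\Phi(Z)$.

Finally, suppose that $\Phi(Z)=0$ in Theorem \ref{th-reg2}, and let
$0<\delta<\epsilon$. On an independent event of small positive probability,
replace $Z$ by a fixed point at which $\ell>0$. This gives $Z'$ with
$\Phi(Z')>0$ and $\|Z'-Z\|_{L^p}\le\delta$. The previous case, applied to $Z'$
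with radius $\epsilon-\delta$, shows that the supremum in \eqref{eq-scalar} is
at least $\epsilon-\delta$. Let $\delta\downarrow0$.
\end{proof}

\end{document}
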